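\documentclass{svproc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{{\mathcal{V}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\mainmatter
\title{The Price of Tuning without Forgetting in Neural ODEs: A Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Tuning without Forgetting}
\institute{}
\maketitle

\begin{abstract}
Tuning without Forgetting (TwF) trains a neural ODE one sample at a time, by deforming the control inside the set of controls that fit the earlier samples. We determine when this can be done with bounded weights. Consider the model $\dot x=\tanh(U(t)x+b(t))$ with $n\ge2$ inputs, $n_o\le n$ outputs and $\bar n$ states, and data labeled by a teacher with bounded weights. If $\bar n\ge n+n_o$, there is a learner that never forgets and whose $L^2$ norm stays bounded on all such data streams. If $\bar n<n+n_o$, every learner that never forgets can be driven to a norm of order $q$ by $q$ samples, although retraining keeps the norm bounded. If $\bar n=n>n_o$, then $2n$ samples force an arbitrarily large norm. The obstruction is topological, so it applies to every architecture and every continuous update rule. When the vector field is unrestricted, we find the exact order of the price in terms of the separation of the inputs. Below the threshold it is that of memorizing arbitrary labels.
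\end{abstract}

\section{Introduction}\label{sec:intro}

Geometric control theory explains why deep residual networks can interpolate: fitting a training set amounts to steering an ensemble of points with a common input~\cite{agrachev,cuchiero}. It says much less about a learner that receives its data over time and has to keep what it knows while it moves.

We consider a neural ODE $\dot x=f(x,u)$ on $\R^{\bar n}$ with flow $\varphi_t(u,\cdot)$. Inputs in $\R^n$ are padded with zeros, and a readout $R$ returns $n_o$ coordinates of the final state. A control $u$ memorizes the first $j$ samples if
\begin{equation}\label{eqn:match}
R(\varphi_1(u,x^i))=y^i,\qquad i=1,\dots,j .
\end{equation}
When a further sample arrives, one may solve the enlarged problem from scratch. Bayram, Liu, Belabbas and Ba\c{s}ar~\cite{bayram24} proposed Tuning without Forgetting (TwF) as an alternative: deform the current control until it fits the new sample, and maintain~\eqref{eqn:match} throughout. Bayram, Belabbas and Ba\c{s}ar~\cite{bayram25} showed, under controllability and transversality assumptions, that~\eqref{eqn:match} defines a Banach submanifold, and interpreted TwF as a continuation along it.

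This describes the constraint locally, and it leaves open whether TwF can replace retraining. The training objective of~\cite{bayram24,bayram25} penalizes the $L^2$ norm of the control, and it is a bound on this norm that limits the error between samples. If the labels come from a control of moderate norm, retraining has a solution of moderate norm at every stage. \emph{Can a learner that never forgets do as well?} For models that are linear in their parameters it can, because projected gradient steps~\cite{ogd} produce the interpolant of least norm~\cite{orfit}.

Earlier work does not settle the nonlinear case. The continuation method of Sussmann~\cite{sussmann,chitour}, gradient flows on control space~\cite{gassiat} and homotopy lifting for end-point maps~\cite{boarotto} concern the existence or convergence of a deformation, and do not compare it with the best control in hindsight. The lower bounds for continual learning in~\cite{knoblauch,chen} concern memory and computation, neither of which is restricted here. Topological limits on what a neural ODE can represent, and their removal by padding, are well known~\cite{dupont,zhang}, but our data are always exactly representable. The closest result we know is that of Fan~\cite{fan}, who uses the homotopy class of normalized secant maps to force collisions along a path between two prescribed representations. We use an invariant of this kind in one of our arguments. In our problem no representation is prescribed, and only finitely many labels constrain the learner.

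We show that the answer depends on a single inequality between the dimensions. Our contributions are the following:
\begin{itemize}
\item For the $\tanh$ model of~\cite{bayram25}, we prove that never forgetting is compatible with bounded weights if and only if $\bar n\ge n+n_o$. Below this threshold, the norm can be forced to grow linearly in the number of samples.
\item We prove the lower bounds for arbitrary architectures and update rules, and allow a small error on the old samples. A logarithmic bound persists for nonsmooth models, randomized learners and i.i.d.\ data.
\item For unrestricted vector fields we prove matching upper bounds. The price is an additive constant above the threshold, and has order $\log(1/\delta)$ on $\delta$-separated inputs below it.
\end{itemize}

Section~\ref{sec:prelim} defines models and learners. Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Section~\ref{sec:concl} lists what remains open.

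\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $1\le n_o\le n\le\bar n$. Inputs lie in $Q=[-1,1]^n$. For $d\le\bar n$ we identify $\R^d$ with $\operatorname{span}(e_1,\dots,e_d)\subset\R^{\bar n}$, which pads inputs with zeros. As in~\cite{bayram24}, $R$ is the projection onto the last $n_o$ coordinates, which we call \emph{visible}. The first
\[
h:=\bar n-n_o
\]
coordinates are \emph{hidden}, and $H$ is the projection onto them. The inequality $\bar n\ge n+n_o$ reads $h\ge n$. If $h<n$, the coordinate $x_n$ is visible. If $h=0$, then $\bar n=n=n_o$. The letters $c,C,B_0$ denote positive constants that depend only on the dimensions, and $c,C$ may change from line to line.

A \emph{model} is a topological space $\cV$ of controls, together with a vector field $f_u(t,x)$ on $[0,1]\times\R^{\bar n}$ for each $u\in\cV$. We require that $f_u$ be measurable in $t$, that $f_u(\cdot,0)$ be integrable, that the \emph{gain}
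\[
\Lambda(u):=\int_0^1\Lip\big(f_u(t,\cdot)\big)\,dt
\]
be finite, and that the flow $\varphi_t(u,x)$ be continuous in $(t,u,x)$. We write $\Phi_u=\varphi_1(u,\cdot)$. The \emph{second-order gain}, which may be infinite, is
\[
\Gamma(u):=\Lambda(u)+\log\big(1+\Lambda_2(u)\big),\qquad
\Lambda_2(u):=\int_0^1\Lip\big(\partial_xf_u(t,\cdot)\big)\,dt .
\]
Both gains are unchanged by rescaling time, so the unit horizon is no restriction.

Our main example is the model considered in~\cite{bayram25},
\begin{equation}\label{eqn:tanh}
\dot x=\tanh\big(U(t)x+b(t)\big),\qquad u=(U,b)\in L^\infty\big([0,1],\R^{\bar n\times\bar n}\times\R^{\bar n}\big),
\end{equation}
with the topology of the $L^2$ norm $\|u\|_2$. Since $|\tanh'|,|\tanh''|\le1$ and $\log(1+z^2)\le z$ for $z\ge0$,
\begin{equation}\label{eqn:gain_norm}
\Lambda(u)\le\|u\|_2,\qquad \Lambda_2(u)\le\|u\|_2^2,\qquad \Gamma(u)\le2\|u\|_2 .
\end{equation}
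At the other extreme is the \emph{unrestricted model}. Its controls are the vector fields themselves, with the norm $\int_0^1|f(t,0)|\,dt+\Lambda(f)$.

\begin{lemma}\label{lem:gronwall}
For every $t$, the map $\varphi_t(u,\cdot)$ and its inverse are $e^{\Lambda(u)}$-Lipschitz. If $\Gamma(u)\le K$, then the Jacobian $J_t(x)=\partial_x\varphi_t(u,x)$ satisfies
\[
\det J_t(x)>0,\qquad \|J_t(x)^{-1}\|\le e^{K},\qquad \|J_t(x)-J_t(x')\|\le e^{2K}|x-x'| .
\]
\end{lemma}
\begin{proof}
All but the last bound follow from Gr\"onwall's inequality and the variational equation. Let $\ell(t)$ be the gain accumulated up to time $t$. Variation of constants gives
\[
\|J_t(x)-J_t(x')\|\le\int_0^te^{\ell(t)-\ell(s)}\Lip\big(\partial_xf_u(s,\cdot)\big)\,e^{2\ell(s)}|x-x'|\,ds
\le\Lambda_2e^{2\Lambda}|x-x'|,
\]
and $\Lambda_2e^{2\Lambda}\le e^{2\Gamma}$.\qed
\end{proof}

\begin{definition}[Realizable Stream]
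A \emph{stream} is a sequence of samples $(x^i,y^i)\in Q\times\R^{n_o}$. A \emph{teacher of size $B$} is a control $v$ of~\eqref{eqn:tanh} with $\|v\|_\infty\le B$, and its \emph{label map} is $F=R\Phi_v|_{\R^n}$. A stream is \emph{$B$-realizable} if one teacher of size $B$ satisfies $F(x^i)=y^i$ for all $i$.
\end{definition}

On a $B$-realizable stream, retraining the model~\eqref{eqn:tanh} has at every stage an exact solution with $\|u\|_2\le B$.

\begin{definition}[Learner]\label{defn:learner}
A \emph{learner with tolerance $\eta\ge0$} starts from a control $u_0$. On receiving the $j$th sample, it returns a continuous path $(u_s)_{s\in[j-1,j]}$ in $\cV$ that starts at the current control $u_{j-1}$, depends only on the first $j$ samples, and satisfies
\[
|R\Phi_{u_s}(x^i)-y^i|\le\eta\qquad\text{whenever } i\le s .
\]
The learner is \emph{exact} if $\eta=0$. If it fails to return such a path, its norm and gains count as infinite from then on.
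\end{definition}

\begin{remark}
A learner may store all samples and compute without limit. The projected gradient flow behind TwF is an exact learner, once each convergent stage is reparametrized to a unit interval. So is any variant that also lowers the norm along the constraint set, as in Phase~II of~\cite{bayram24}. An algorithm with discrete steps is covered by joining its iterates with segments, and taking for $\eta$ the largest error on old samples along them. We make no controllability or transversality assumption.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{The Dimension Threshold}

\begin{theorem}\label{thm:main}
Consider learners for the model~\eqref{eqn:tanh}.
\begin{enumerate}[label=(\roman*)]
\item Let $\bar n\ge n+n_o$. For every $B$ there are an exact learner and a constant $C_B$ such that $\sup_s\|u_s\|_2\le C_B$ on every $B$-realizable stream, of any length. The error on the newest sample is nonincreasing during each stage.
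\item Let $\bar n<n+n_o$. For every exact learner and every $q$, there is a $B_0$-realizable stream of at most $q$ samples on which
\[
\sup_s\|u_s\|_2\ \ge\ \frac{q}{18n}-C .
\]
\item Let $\bar n=n>n_o$. For every exact learner and every $M$, there is a $B_0$-realizable stream of at most $2n$ samples on which $\sup_s\|u_s\|_2\ge M$.
\end{enumerate}
\end{theorem}

All proofs are in Section~\ref{sec:proof}. Part~(ii) includes every neural ODE without padding. Part~(iii) includes scalar regression without padding, in every dimension $n\ge2$.

The mechanism is the following. Below the threshold, fitting the early samples forces the learner to make a topological choice that the labels do not determine. It cannot revise this choice without forgetting or passing through large weights. Later samples show that the teacher made a different choice.

\subsection{Lower Bounds for Arbitrary Models}

The lower bounds do not depend on how the learner's vector field is parametrized, so wider or deeper residual blocks do not avoid them. The first one needs no smoothness, and its inputs are fixed in advance. A set is \emph{$\delta$-dense} in $A$ if it meets every closed ball of radius $\delta$ centered in $A$.

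\begin{theorem}\label{thm:two_tasks}
Let $h<n$. There are a compact set $S_0\subset Q$ and two teachers of size $B_0$, whose label maps $F^0,F^1$ agree on $S_0$, with the following property. Let $x^1,\dots,x^q$ be $\delta$-dense in $Q$, and let some initial segment of this sequence be a $\delta$-dense subset of $S_0$. Then, for every model and every learner with tolerance $\eta$, labeling the inputs by one of $F^0,F^1$ gives
\[
\sup_s\Lambda(u_s)\ \ge\ \frac12\log\frac1{\delta+\eta}-C .
\]
If $h=0$ and $\eta\le c$, the right side can be replaced by $\log(1/\delta)-C$.
\end{theorem}

\begin{corollary}\label{cor:iid}
Let $h<n$ and $q\ge C$. There is a probability measure on $Q$ such that every randomized exact learner, given $q$ i.i.d.\ inputs from it, has $\sup_s\Lambda(u_s)\ge\frac1{10n}\log q-C$ with probability at least $1/3$, for one of the label maps $F^0,F^1$.
\end{corollary}

For smooth models, well-placed samples achieve the same effect exponentially faster. They also force the trained control to be large, unless the learner passes through weights above a level that we may set at will.

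\begin{theorem}\label{thm:linear}
Let $h<n$ and $M\ge1$. Consider any model and any learner with tolerance $\eta\le e^{-CM}$.
\begin{enumerate}[label=(\roman*)]
\item For every $q\le M$ there is a $B_0$-realizable stream of at most $q$ samples, with $e^{-CM}$-separated inputs, on which either $\sup_s\Gamma(u_s)>M$ or the final control $u$ satisfies $\Gamma(u)\ge q/(9n)-C$.
\item If $\bar n=n>n_o$, there is a $B_0$-realizable stream of at most $2n$ samples on which $\sup_s\Gamma(u_s)>M$.
\end{enumerate}
\end{theorem}

With a single hidden coordinate, smoothness is not needed and no excursion helps.

\begin{proposition}\label{prop:one}
Let $h=1$. For every model and every exact learner, there is an infinite $B_0$-realizable stream on which $\Lambda(u_q)\ge q/3-C$ for all $q$.
\end{proposition}

\subsection{The Exact Order of the Price}

\begin{theorem}\label{thm:sharp}
Consider the unrestricted model.
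\begin{enumerate}[label=(\roman*)]
\item Let $h\ge n$. There is an exact learner such that $\sup_s\Lambda(u_s)\le\Lambda(v)+1$ for every stream and every control $v$ that memorizes it.
\item Let $h<n$ and $0<\delta\le1/2$. There is an exact learner such that $\sup_s\Gamma(u_s)\le C\log(1/\delta)$ on every stream with $\delta$-separated inputs and arbitrary labels in $[-2,2]^{n_o}$. If $h=0$, we require the labels to be $\delta$-separated too.
\end{enumerate}
\end{theorem}

Apply Theorem~\ref{thm:two_tasks} to a maximal $\delta$-separated subset of $S_0$, extended to a maximal one of $Q$. Together with part~(ii), this shows that for $h<n$ and small $\delta$, the best worst-case gain on $\delta$-separated $B_0$-realizable streams has order exactly $\log(1/\delta)$. By Lemma~\ref{lem:gronwall}, retraining needs the same order to fit arbitrary labels. Thus, up to a constant factor, a learner that never forgets pays as much for a simple teacher as for noise. Taking $\delta=e^{-Cq}$ shows that the linear order in Theorem~\ref{thm:linear}(i), with $M=q$, is optimal for streams of that separation.

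\section{Proof of the Main Theorem}\label{sec:proof}

\paragraph{Overview of the Proof:} We first build teachers from shears. For Theorem~\ref{thm:two_tasks}, the early samples lie on a sphere and at its center, and the learner's choice is how the center is linked with the sphere. For Theorem~\ref{thm:linear}, a small cluster of samples fixes an orientation of the hidden coordinates or, if there are none, the homotopy class of a loop of Jacobians. We find two clusters with different values of this index and bisect between them. The learner must then keep different indices at exponentially close points. Above the threshold, the input can be stored unchanged in hidden coordinates, and the constraints become convex.

\subsection{Teachers Built from Shears}

Call a map that changes a single coordinate by
\begin{equation}\label{eqn:shear}
x_i\ \mapsto\ x_i+\sum_{l}c_l\tanh(a_l\cdot x+b_l),\qquad a_l\cdot e_i=0,
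\end{equation}
a \emph{shear}. The sum is finite, and a constant term is obtained with $a_l=0$. The system~\eqref{eqn:tanh} performs the shear in time $\sum_l|c_l|$: set row $i$ of the control to $\operatorname{sign}(c_l)(a_l,b_l)$ for a time $|c_l|$, and set the other rows to zero.

To a product $\psi$ of shears we attach the isotopy $(\psi_t)_{t\in[0,1]}$ from $\id$ to $\psi$ that switches on the shears one after another, each linearly in $t$. This isotopy serves only in the analysis, since the labels depend on $\psi$ alone.

In Sections~\ref{sec:linking} and~\ref{sec:index} we take $Q=[-r,r]^n$ and allow teachers a horizon $r$, where $r\ge1$ is a large constant that depends only on the dimensions. This loses nothing. The substitution $x(t)\mapsto x(rt)/r$ turns such a teacher $(U,b)$ into the teacher $(rU(rt),b(rt))$ on $[0,1]$. Dilating the learner's state space by $r$ preserves $\Lambda$, does not increase $\Gamma$, and multiplies $\delta$ and $\eta$ by $r$.

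\subsection{A Linking Obstruction}\label{sec:linking}

Let $h<n$. Put $m=h$ if $h\ge1$, and $m=n-1$ if $h=0$. For $\xi\in\R^m$ and $z\in\R$, write $(\xi,z)$ for the point $\xi+ze_n$. The function $\beta(z)=\tanh(z+1)-\tanh(z-1)$ is even, and $\beta'(z)<0$ for $z>0$. Define
\[
\phi(\xi)=1-\sum_{i=1}^m\frac{\beta(0)-\beta(\xi_i)}{\beta(0)-\beta(1)},\qquad
D=\{(\xi,0):\phi(\xi)\ge0\}.
\]
The function $\phi$ is even and decreases strictly along rays. Hence $D\subset[-1,1]^m$ is a symmetric star-shaped disc. Its boundary $S$ is a smooth sphere that contains $\pm e_1$. Set
\[
S_0=S\cup\{0\},\qquad \rho=\min_{x\in S}|x|\in(0,1].
\]

For every $a\in\R$, the shears $x_n\mapsto x_n+a\,\phi(x_1,\dots,x_m)$ and $x_1\mapsto x_1+a\tanh x_n$ fix $S$ pointwise. Since $\phi(0)\ne0$ and $\phi(2e_1)\ne0$, six of them carry the origin along the rectangle
\begin{equation}\label{eqn:rectangle}
(0,0)\to(0,1)\to(2e_1,1)\to(2e_1,0)\to(2e_1,-1)\to(0,-1)\to(0,0).
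\end{equation}
Let $\psi$ be the product of the first three if $h\ge1$, and of all six if $h=0$. Let $L\ge1$ be a Lipschitz constant for all $\psi_t$ and $\psi_t^{-1}$. Take $r$ so large that $Q\supset D\cup\psi^{-1}(D)$. The two label maps are
\[
F^0=R,\qquad F^1=R\circ\psi .
\]
They agree on $S_0$, because $\psi(0)=2e_1\in\ker R$ if $h\ge1$, and $\psi(0)=0$ if $h=0$.

We use standard degree theory and the Borsuk--Ulam theorem~\cite{gp}, in the following form: an odd continuous map from the unit sphere of $\R^h$ to $\R^h\setminus\{0\}$ is not homotopic to a constant. For $h=1$ this holds because the map takes both signs.

\begin{proposition}\label{prop:barrier}
Let $(w_s)_{s\in[0,1]}$ be a continuous path of controls with $\Lambda(w_s)\le K$. Suppose that $|R\Phi_{w_s}-F^0|\le\alpha$ on $S_0$ for all $s$, and that $|R\Phi_{w_\sigma}-F^\sigma|\le\alpha$ on $Q$ for $\sigma=0,1$. Then
\[
\alpha\ge\frac{\rho\,e^{-K}}{2L}\quad\text{if }h\ge1,\qquad\qquad
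\alpha\ge\frac{\rho}{2L^3}\quad\text{if }h=0 .
\]
\end{proposition}

\begin{proof}
Suppose that $\alpha$ is smaller than stated, and write $\Phi_s=\Phi_{w_s}$.

\emph{The case $h\ge1$.} Lemma~\ref{lem:gronwall} gives the implication
\begin{equation}\label{eqn:separate}
|x-x'|\ge\rho/L,\quad |R\Phi_s(x)|\le\alpha,\quad |R\Phi_s(x')|\le\alpha
\quad\Longrightarrow\quad H\Phi_s(x)\ne H\Phi_s(x').
\end{equation}
Indeed, the two images are at distance at least $e^{-K}\rho/L>2\alpha$. The map $F^0$ vanishes on $D\supset S_0$. Therefore
\[
g_s(x)=H\Phi_s(x)-H\Phi_s(0)
\]
is a homotopy of maps $S\to\R^h\setminus\{0\}$.

At $s=0$ we have $|R\Phi_0|\le\alpha$ on all of $D$. By~\eqref{eqn:separate}, the maps $x\mapsto H\Phi_0(x)-H\Phi_0(-\tau x)$, $\tau\in[0,1]$, do not vanish on $S$. They join $g_0$ to an odd map, so $g_0$ is not homotopic to a constant.

At $s=1$ we have $|R\Phi_1|\le\alpha$ on $\psi^{-1}(D)$. For $x\in D$ we also have $|\psi^{-1}(x)|\ge|x-2e_1|/L\ge1/L$. By~\eqref{eqn:separate}, the map $x\mapsto H\Phi_1(\psi^{-1}(x))-H\Phi_1(0)$ does not vanish on $D$. It extends $g_1$, so $g_1$ is homotopic to a constant. This is a contradiction.

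\emph{The case $h=0$.} Let $G:S\times I\to\R^n\setminus\{0\}$ be continuous, where $I$ is a compact interval, and suppose $|G(x,t)-x|<\rho$ at both ends of $I$. Joining the two end values by a segment closes $G$ up to a map $S\times\mathbb S^1\to\R^n\setminus\{0\}$. Let $\lk G$ be the degree of its normalization, with $S$ oriented as the boundary of $D$. This integer is additive under concatenation, and is invariant under homotopies that respect the end condition. For a continuous path $\theta=(\theta_t)$ of injective maps, put $G^\theta(x,t)=\theta_t(x)-\theta_t(0)$.

We claim that
\begin{equation}\label{eqn:lk_zero}
\theta_{\rm start}=\id,\quad |\theta_{\rm end}-\id|<\rho/2\ \text{ on }D\quad\Longrightarrow\quad \lk G^\theta=0 .
\end{equation}
For $\tau\in[0,1]$, close up the map $\theta_t(x)-\theta_t(-\tau x)$ by the segment from its final value to its initial value $(1+\tau)x$. The result never vanishes, so its degree does not depend on $\tau$. At $\tau=1$ it is odd in $x$. The antipodal maps of $S$ and of $\mathbb S^{n-1}$ have degrees $(-1)^{n-1}$ and $(-1)^n$. Hence the degree equals its own negative, which proves~\eqref{eqn:lk_zero}.

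Next, $G^\psi(x,t)=x-\psi_t(0)$, and $\psi_t(0)$ runs through~\eqref{eqn:rectangle}. This vector has the direction $-e_n$ only for $x=e_1$ and $\psi_t(0)=(e_1,1)$. That point is regular, because $S$ is tangent there to $e_2,\dots,e_{n-1}$ and the rectangle to $e_1$. Thus $\lk G^\psi=\pm1$.

Let $N$ be the value of $\lk G^\theta$ for the flow $\theta$ of $w_s$. It is defined because $2\alpha<\rho$, and it does not depend on $s$. Applying~\eqref{eqn:lk_zero} to $w_0$ gives $N=0$. Now continue the flow of $w_1$ by the path $\theta'_t=\psi_{1-t}\circ\psi^{-1}\circ\Phi_1$. The combined path ends within $L\alpha<\rho/2$ of the identity on $D$, so $N+\lk G^{\theta'}=0$. Moreover,
\[
|G^{\theta'}(x,t)-G^\psi(x,1-t)|\le2L^2\alpha<\rho/L\le|G^\psi(x,1-t)| .
\]
A straight-line homotopy gives $\lk G^{\theta'}=-\lk G^\psi$. Hence $N=\pm1$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:two_tasks}]
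Run the learner with each of the two label maps, and let $K$ bound the gain on both runs. The runs coincide until the initial segment in $S_0$ has been learned. Follow the first run backward from its end to that moment, and then follow the second run forward. Every control on this path fits the initial segment within $\eta$. By density, Proposition~\ref{prop:barrier} applies with $\alpha=\eta+(e^K+L)\delta$. Since $\alpha\le(1+L)e^K(\delta+\eta)$, we obtain $e^{2K}(\delta+\eta)\ge c$. If $h=0$ and $\eta\le\rho/(4L^3)$, we obtain $e^K\delta\ge c$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:iid}]
Let $\nu_1$ put mass $1/2$ at the origin and spread mass $1/2$ uniformly over $S$. Let $\nu_2$ be uniform on $Q$. Draw the inputs from $(1-q^{-1/2})\nu_1+q^{-1/2}\nu_2$, and set $\delta=q^{-1/(5n)}$. The first $\lfloor q^{1/4}\rfloor$ inputs lie in $S_0$ with probability at least $1-q^{-1/4}$.

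Each of $S_0$ and $Q$ is covered by $Cq^{1/5}$ balls of radius $\delta/2$, each of mass at least $cq^{-1/5}$ for $\nu_1$ and $\nu_2$ respectively. By a union bound, the inputs satisfy the hypothesis of Theorem~\ref{thm:two_tasks} with probability tending to one. On that event, for every value of the learner's random seed, one of the two label maps gives the stated bound. The two probabilities therefore sum to at least $2/3$ for large $q$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:one}]
Here $S_0=\{-e_1,0,e_1\}$. Present these inputs with label $0$. The final states of distinct inputs with label $0$ are distinct points of the line $\ker R$. Once such samples are learned, their order on this line can never change.

Let $p\in S_0$ be the input whose final state lies between the other two. The other two inputs are joined by an arc of length at most $2L$, at distance at least $1/L$ from $p$, on which one of the label maps vanishes. If $p=0$, take $\psi^{-1}(D)$ and $F^1$. Otherwise take the segment from $-p$ to $0$ and $F^0$.

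Present the midpoint of the arc with label $0$. Keep the half whose endpoints are sent to opposite sides of the final state of $p$, and repeat. After $q$ samples, the endpoints $x,x'$ satisfy $|x-x'|\le2^{4-q}L$. With $u=u_q$,
\[
e^{-\Lambda(u)}/L\le|\Phi_u(x)-\Phi_u(p)|\le|\Phi_u(x)-\Phi_u(x')|\le e^{\Lambda(u)}2^{4-q}L .
\]
Since $\frac12\log2>\frac13$, the claim follows.\qed
\end{proof}

This bisection is the classical adversary for learning a threshold online~\cite{littlestone}. Here it is applied to the learner's own hidden choices rather than to the labels.

\subsection{A Local Index}\label{sec:index}

To use bisection for every $h<n$, we need a choice that is fixed by a few samples. Let $z_0=0$, $z_1=e_1+e_n$ and $0<\varepsilon\le1/4$.

\begin{lemma}\label{lem:chi}
There is a linear combination $\chi$ of $1,\tanh(z-1),\dots,\tanh(z-7)$, with coefficients bounded independently of $\varepsilon$, such that
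\[
\chi(0)=\chi(\pm\varepsilon)=\chi'(0)=0,\qquad
\chi(1)=0,\quad \chi(1\pm\varepsilon)=\pm\varepsilon,\quad \chi'(1)=1 .
\]
\end{lemma}
\begin{proof}
Fix a smooth function $\chi_0$ that equals $0$ on $[-\frac14,\frac14]$ and $z-1$ on $[\frac34,\frac54]$. Put $w=e^{2z}$ and $P(w)=\prod_{l=1}^7(w+e^{2l})$. By partial fractions, the combinations in question are exactly the functions $p(w)/P(w)$ with $\deg p\le7$. Let $p$ be the Hermite interpolant of $P(w)\chi_0(\frac12\log w)$ at the eight nodes that correspond to $z=-\varepsilon,0,0,\varepsilon,1-\varepsilon,1,1,1+\varepsilon$. Its Newton coefficients are divided differences of a fixed smooth function on a fixed compact interval, so they are uniformly bounded.\qed
\end{proof}

Consider the shears
\[
X:\ x_1\mapsto x_1-\chi(x_n),\qquad Y:\ x_n\mapsto x_n+\chi(x_1).
\]
Both fix $z_0$ and the points $z_0\pm\varepsilon e_i$, and have derivative $I$ at $z_0$. Both fix $z_1$. In the coordinates $(a,b)=(x_1-1,x_n-1)$, the linearization of $XYX$ at $z_1$ is the quarter turn
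\[
(a,b)\mapsto(a-b,b)\mapsto(a-b,a)\mapsto(-b,a).
\]
Starting from a point $z_1\pm\varepsilon e_i$, the coordinates $a,b$ stay in $\{0,\pm\varepsilon\}$. So $XYX$ acts on these points exactly as the quarter turn does.

Let $\psi^0=\id$. Let $\psi^1=(XYX)^2$ and $d=h$ if $h\ge1$, and let $\psi^1=(XYX)^4$ and $d=n$ if $h=0$. The isotopies $\psi_t^\sigma$ are flows with $\Lambda,\Lambda_2\le L$, for a new constant $L$ that does not depend on $\varepsilon$. The size and horizon of the corresponding teachers are also bounded independently of $\varepsilon$.

The \emph{$\sigma$-probe} at a point $z$ of the segment $[z_0,z_1]$ consists of the $2d$ samples
\[
\big((\psi^\sigma)^{-1}(p),\,Rp\big),\qquad p=z\pm\varepsilon e_i,\quad i\le d .
\]
They are labeled by the teacher $\psi^\sigma$, and their inputs lie in $Q$ when $r$ is large. At $z_0$ and at $z_1$, the probe does not depend on $\sigma$. Indeed, $\psi^1$ fixes all its points, except that for $h\ge1$ it exchanges the points $z_1\pm\varepsilon e_1$, which have equal labels.

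Given $M$, set
\[
K=M+2L,\qquad \varepsilon=\frac{e^{-3K}}{8\sqrt n}.
\]
We say that $u$ \emph{fits} a probe if $\Gamma(u)\le M$ and its errors on the probe are at most $\varepsilon^2$. Let $\theta$ be the flow that first follows $\psi^\sigma_{1-t}\circ(\psi^\sigma)^{-1}$ and then $\varphi_t(u,\cdot)\circ(\psi^\sigma)^{-1}$. Its second-order gain is at most $\Gamma(u)+2L\le K$. Write $J_t(z)$ for its Jacobian and $J(z)$ for the final value.

Suppose that $u$ fits the $\sigma$-probe at $z$. By Lemma~\ref{lem:gronwall}, the central difference quotient of $\theta_{\rm end}$ at $z$ in the direction $e_i$ is within $e^{2K}\varepsilon$ of $J(z)e_i$. For $i\le d$, the image of this quotient under $R$ is within $\varepsilon$ of $Re_i$. Hence
\begin{equation}\label{eqn:pinned}
\big\|R(J(z)-I)|_{\R^d}\big\|\le2\sqrt n\,e^{2K}\varepsilon=\tfrac14e^{-K}.
\end{equation}
We can therefore define an index $\ind^\sigma(u,z)$ as follows.
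\begin{itemize}
\item Let $h\ge1$. Then $R$ vanishes on $\R^h$, so $|HJ(z)v|\ge\frac34e^{-K}|v|$ for $v\in\R^h$. The index is the sign of $\det\big(HJ(z)|_{\R^h}\big)$.
\item Let $h=0$. Then $\|J(z)-I\|\le\frac14$. The index is the class in $\pi_1(GL_n^+(\R))$ of the path $t\mapsto J_t(z)$, closed up by the segment from $J(z)$ to $I$.
\end{itemize}

\begin{lemma}\label{lem:index}
The index has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is constant along a continuous path of controls that fit the $\sigma$-probe at $z$.
\item If $u$ fits the $\sigma$-probes at $z$ and $z'$ with different indices, then $|z-z'|\ge\frac12e^{-3\Gamma(u)-6L}$.
\item If $u$ fits the probes at $z_0$ and $z_1$, then $\ind^\sigma(u,z_0)\ne\ind^\sigma(u,z_1)$ for at least one $\sigma\in\{0,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Along the path, the Jacobians are uniformly Lipschitz in $z$. So $J_t(z)$ is a uniform limit of difference quotients, and is jointly continuous in $t$ and the path parameter. The sign or homotopy class is therefore constant.

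(b) Put $K'=\Gamma(u)+2L\le K$, and suppose that $|z-z'|<\frac12e^{-3K'}$. Then $\|J_t(z)-J_t(z')\|<\frac12e^{-K'}$ for all $t$. The least singular value of $J_t(z)$ is at least $e^{-K'}$. For $h\ge1$, that of $HJ(z)|_{\R^h}$ is at least $\frac34e^{-K'}$, by~\eqref{eqn:pinned}. In both cases the segments joining the matrices at $z$ to those at $z'$ consist of invertible matrices. For $h=0$, the closing segments lie in the ball of radius $\frac14$ about $I$. Hence the indices agree.

(c) Each $\psi_t^1$ fixes $z_0$ and has derivative $I$ there, so $\ind^1(u,z_0)=\ind^0(u,z_0)$. It remains to show that $\ind^1(u,z_1)\ne\ind^0(u,z_1)$. Each $\psi^1_t$ fixes $z_1$; let $A_t$ be its derivative there.

If $h\ge1$, changing $\sigma$ from $0$ to $1$ multiplies $J(z_1)$ on the right by $A_1^{-1}$. This matrix reverses $e_1$ and $e_n$ and fixes the other basis vectors. Since $h<n$, it reverses the orientation of $\R^h$.

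If $h=0$, then $A_1=I$, and changing $\sigma$ prefixes the loop of Jacobians with the reverse of the loop $A_t$. The matrices $A_t$ act in the plane of $e_1$ and $e_n$, and $A_te_1$ winds once around the origin. So this loop is homotopic to a rotation through $2\pi$, which is nontrivial in $\pi_1(GL_n^+(\R))$ for every $n\ge2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
For large $C$ we have $\eta\le\varepsilon^2$. If the learner exceeds $\Gamma=M$ during some stage, we end the stream there. So assume that it does not.

(i) Let $k=\lfloor q/(2d)\rfloor-2$. We may assume $k\ge0$, since otherwise the claim is trivial for large $C$. Present the probes at $z_0$ and $z_1$, and then choose $\sigma$ by Lemma~\ref{lem:index}(c). Present the $\sigma$-probe at the midpoint of the segment. By Lemma~\ref{lem:index}(a), the indices at the endpoints have not changed. So one half of the segment has endpoints with different indices, and we repeat on that half.

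After $k$ bisections we have used $2d(k+2)\le q$ samples, all labeled by the teacher $\psi^\sigma$. The final control $u$ has different indices at two points at distance $\sqrt2\,2^{-k}$. Lemma~\ref{lem:index}(b) gives
\[
\Gamma(u)\ge\frac{k\log2}{3}-C\ge\frac q{9n}-C .
\]
Since $k\le M$, we have $\varepsilon\le2^{-k-2}$. The points $p$ of all the probes are therefore $\varepsilon$-separated, and the inputs are $e^{-L}\varepsilon$-separated.

(ii) Now $1\le h\le n-1$. Present the inputs $z_1\pm\varepsilon e_i$ for $i\le n-1$. The two teachers label them alike, and they include the probe at $z_1$. From then on, the sign $\iota=\ind^0(u_s,z_1)$ is constant. Present $z_1\pm\varepsilon e_n$, labeled by $\psi^0$ if $\iota=-1$ and by $\psi^1$ if $\iota=1$. With $\Sigma=\operatorname{diag}(1,\dots,1,-\iota)$, the input $z_1\pm\varepsilon e_i$ has the label $R(z_1\pm\varepsilon\Sigma e_i)$ for every $i\le n$.

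Let $J=D\Phi_u(z_1)$ for the final control $u$. As in~\eqref{eqn:pinned}, $\|R(J-\Sigma)\|\le\frac14e^{-K}$, which is less than the least singular value of $J$. Replacing the last $n_o$ rows of $J$ by those of $\Sigma$ therefore preserves the sign of the determinant. The new matrix is block triangular, and its determinant has the sign $\iota\cdot(-\iota)=-1$. This contradicts $\det J>0$.\qed
\end{proof}

\subsection{Construction of Learners}

We return to $Q=[-1,1]^n$ and the unit horizon.

\begin{proof}[of Theorem~\ref{thm:sharp}]
(i) Since $h\ge n$, the visible coordinates $y$ start at $0$ and the input coordinates are hidden. Let $\ell_j$ be the larger of $1$ and the Lipschitz constant of $x^i\mapsto y^i$, $i\le j$. Then $\ell_j\le e^{\Lambda(v)}$. By Kirszbraun's theorem, the data extend to an $\ell_j$-Lipschitz map $F_j:\R^n\to\R^{n_o}$. Put $\ell_0=1$ and $F_0=0$, and define $(\ell_s,F_s)$ by linear interpolation between integers.

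The control $u_s$ keeps the hidden coordinates fixed. It sets $\dot y=2F_s(x_1,\dots,x_n)/\ell_s$ on $[0,\frac12]$ and $\dot y=2(\log\ell_s)\,y$ on $[\frac12,1]$. Its output is $F_s$, which fits all samples $i\le s$. Its gain is at most $1+\log\ell_s$.

(ii) The flow consists of the following steps, each in a fixed time slot.

\emph{Step 1.} Let $\kappa=\delta/(4\sqrt n)$. Move each input to a nearest point of $\kappa\mathbb Z^n$, by a smooth field that is constant within distance $\delta/4$ of the input and supported within distance $\delta/2$. The displacements are at most $\delta/8$ and the supports are disjoint. This step contributes $O(1)$ to $\Lambda$ and $O(1/\delta)$ to $\Lambda_2$.

\emph{Step 2.} Let $N=\lceil12/\kappa\rceil+1$, and apply the linear shear $x_1\mapsto\sum_{l\le n}N^{1-l}x_l$. Its gain is $O(1)$. Two distinct lattice points in $[-3,3]^n$ differ by at most $(N-1)\kappa/2$ in each coordinate. Considering the first coordinate in which they differ shows that their new first coordinates differ by at least $\kappa'=\kappa N^{1-n}/2\ge c\,\delta^n$.

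\emph{Step 3.} Multiply $x_1$ by $1/\kappa'$, so that the samples have $1$-separated first coordinates $\xi^i$. Add $\sum_iw^i\zeta(x_1-\xi^i)$ to the other coordinates, where $\zeta$ is a fixed bump supported in $(-\frac12,\frac12)$ with $\zeta(0)=1$. Then multiply $x_1$ by $\kappa'$. With bounded vectors $w^i$, this gives the other coordinates of each sample any prescribed bounded values. It contributes $O(\log(1/\delta))$ to $\Lambda$ and $O(1)$ to $\Lambda_2$.

If $h\ge1$, Step~3 sets the visible coordinates to the labels. If $h=0$, apply Steps~1 and~2 to the labels, with the order of the coordinates reversed. This gives points $\tilde y^i$ whose last coordinates are $\kappa'$-separated. Use Step~3 to give sample $i$ the coordinates $2,\dots,n$ of $\tilde y^i$. Use it again, with $x_n$ in the role of $x_1$, to correct the first coordinate. Then undo the two steps applied to the labels.

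A new sample adds one bump to each nonlinear step, and this bump vanishes along the trajectories of the earlier samples. Switching the new bumps on linearly gives an exact learner with $\Gamma\le C\log(1/\delta)$.\qed
\end{proof}

For the model~\eqref{eqn:tanh} we need a quantitative form of the ridge representation of~\cite{murata}.

\begin{lemma}\label{lem:ridge}
For every smooth real function $G$ supported in $[-2,2]^n$, there is a measure $\mu\ge0$ on $\R^n\times\R$ such that
\[
G(x)=\int\tanh(a\cdot x+b)\,d\mu,\qquad \int(1+|a|^2+b^2)\,d\mu\le C\|G\|_{C^{n+7}} .
\]
\end{lemma}
\begin{proof}
Away from $0$, the Fourier transform of $\tanh$ is $T(\lambda)=-\mathrm i\pi/\sinh(\pi\lambda/2)$. Fix a complex-valued $\omega\in C_c^\infty((1,2))$ with $\int\omega(\lambda)T(\lambda)(2\pi/\lambda)^n\,d\lambda=1$, and put
\[
\gamma(a,b)=\int\widehat G(\lambda a)\,\omega(\lambda)\,e^{-\mathrm i\lambda b}\,d\lambda .
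\]
The derivatives of $\widehat G$ of order at most four are bounded by $C\|G\|_{C^{n+7}}(1+|\xi|)^{-n-7}$. Four integrations by parts give
\[
|\gamma(a,b)|\le C\|G\|_{C^{n+7}}(1+|a|)^{-n-3}(1+|b|)^{-4}.
\]
Moreover,
\[
\int\gamma(a,b)\tanh(a\cdot x+b)\,db=\int\widehat G(\lambda a)\,\omega(\lambda)\,T(\lambda)\,e^{\mathrm i\lambda a\cdot x}\,d\lambda .
\]
By Fourier inversion, the integral of the right side over $a$ is $G(x)$. Take the real part of $\gamma$, and use the oddness of $\tanh$ to move its negative part from $(a,b)$ to $(-a,-b)$.\qed
\end{proof}

We also use the Richter--Tchakaloff theorem~\cite{bayer}: given a positive measure and finitely many integrable functions, there is a finitely supported positive measure that gives these functions the same integrals.

\begin{proof}[of Theorem~\ref{thm:main}]
Parts~(ii) and~(iii) follow from Theorem~\ref{thm:linear} and~\eqref{eqn:gain_norm}, with $M=q$ in part~(ii).

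For part~(i), let $F=(F_1,\dots,F_{n_o})$ be the label map of a teacher of size $B$. Trajectories from $[-2,2]^n$ stay in $[-3,3]^{\bar n}$, and the visible coordinates start at $0$. Hence $|F_l|\le\vartheta:=\tanh(4B\sqrt{\bar n})<1$ on $[-2,2]^n$. By the variational equations, the $C^{n+7}$ norm of $F$ there is bounded in terms of $B$.

Let $\tau=(1+\vartheta)/2$, and let $g$ be the time-$\tau$ map of $\dot y=\tanh(ky)$. Along this equation $\frac{d}{dt}\sinh(ky)=k\sinh(ky)$, so
\[
g^{-1}(y)=k^{-1}\operatorname{arsinh}\big(e^{-k\tau}\sinh ky\big).
\]
Since $\vartheta<\tau$, this function tends to zero in $C^{n+7}([-\vartheta,\vartheta])$ as $k\to\infty$. Multiply $g^{-1}\circ F_l$ by a fixed cutoff that equals $1$ on $Q$, and apply Lemma~\ref{lem:ridge}. For a value of $k$ that depends only on $B$ and the dimensions, we obtain measures $\mu_l\ge0$ such that, for all samples,
\begin{equation}\label{eqn:convex}
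\int(1+|a|^2+b^2)\,d\mu_l\le1-\tau,\qquad
\int\tanh(a\cdot x^i+b)\,d\mu_l=g^{-1}(y_l^i).
\end{equation}
After $j$ samples, the learner selects finitely supported measures $\mu_l^j\ge0$ that satisfy~\eqref{eqn:convex} for $i\le j$, and orders their atoms. Such measures exist by the Richter--Tchakaloff theorem, and the selection uses only the samples. Put $\mu_l^0=0$.

For $s\in[0,1]$, define $u_{j+s}$ as follows. Its hidden rows are zero. On $[0,1-\tau]$, the $l$th visible row takes in turn the values $(a,b)$ of the atoms of $\mu_l^j$, each for $1-s$ times its mass. It then takes the values of the atoms of $\mu_l^{j+1}$, each for $s$ times its mass, and is zero for the remaining time. On $[1-\tau,1]$ it produces $\dot y_l=\tanh(ky_l)$.

These controls form a continuous path in $L^2$, and $\|u_{j+s}\|_2^2\le n_o(1+k^2)$. The input coordinates do not move, so the $l$th output at $x$ is
\[
g\Big(\int\tanh(a\cdot x+b)\,d\big[(1-s)\mu_l^j+s\mu_l^{j+1}\big]\Big).
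\]
It equals $y_l^i$ at $x^i$ for all $i\le j$ and all $s$. At $x^{j+1}$ it moves monotonically to $y_l^{j+1}$, because $g$ is increasing. This proves part~(i).\qed
\end{proof}

\section{Summary and Future Work}\label{sec:concl}

We have shown that a neural ODE can learn all realizable streams with bounded weights, without ever forgetting, exactly when its state has room for the input and the output side by side. With fewer states the constraint itself forces large weights, whatever the update rule. Proposition~\ref{prop:barrier} also limits the extension of TwF to distributions proposed in~\cite{bayram25}. Taking $\alpha=0$ shows that, below the threshold, exact preservation of a first task supported on $S_0$ can make a compatible second task impossible to learn with any weights.

Several questions remain. Our linear bound uses inputs that depend on the learner and are exponentially close together, and our matching upper bound uses unrestricted vector fields. We do not know whether a fixed architecture such as~\eqref{eqn:tanh} pays more than $\log q$ on well-separated data. Above the threshold, we do not know the best constant $C_B$. Nor do we know whether the projected gradient rule, with all weights trained, stays bounded as the learner of Theorem~\ref{thm:main}(i) does.

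\begin{thebibliography}{99}

\bibitem{agrachev} A.~Agrachev and A.~Sarychev, ``Control on the manifolds of mappings with a view to the deep learning,'' \emph{Journal of Dynamical and Control Systems}, vol.~28, 2022.

\bibitem{cuchiero} C.~Cuchiero, M.~Larsson, and J.~Teichmann, ``Deep neural networks, generic universal interpolation, and controlled ODEs,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~2, 2020.

\bibitem{bayram24} E.~Bayram, S.~Liu, M.-A.~Belabbas, and T.~Ba\c{s}ar, ``Control theoretic approach to fine-tuning and transfer learning,'' arXiv:2404.11013, 2024.

\bibitem{bayram25} E.~Bayram, M.-A.~Belabbas, and T.~Ba\c{s}ar, ``Geometric foundations of tuning without forgetting in neural ODEs,'' arXiv:2509.03474, 2025.

\bibitem{ogd} M.~Farajtabar, N.~Azizan, A.~Mott, and A.~Li, ``Orthogonal gradient descent for continual learning,'' in \emph{AISTATS}, 2020.

\bibitem{orfit} Y.~Min, K.~Ahn, and N.~Azizan, ``One-pass learning via bridging orthogonal gradient descent and recursive least-squares,'' in \emph{IEEE Conference on Decision and Control}, 2022.

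\bibitem{sussmann} H.~J.~Sussmann, ``A continuation method for nonholonomic path-finding problems,'' in \emph{IEEE Conference on Decision and Control}, 1993.

\bibitem{chitour} Y.~Chitour, Z.~Ji, and E.~Tr\'elat, ``Hadamard--L\'evy theorems for maps taking values in a finite dimensional space,'' arXiv:2510.11206, 2025.

\bibitem{gassiat} P.~Gassiat and F.~Suciu, ``A gradient flow on control space with rough initial condition,'' arXiv:2407.11817, 2024.

\bibitem{boarotto} F.~Boarotto and A.~Lerario, ``Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry,'' arXiv:1502.07452, 2015.

\bibitem{knoblauch} J.~Knoblauch, H.~Husain, and T.~Diethe, ``Optimal continual learning has perfect memory and is NP-hard,'' in \emph{ICML}, 2020.

\bibitem{chen} X.~Chen, C.~Papadimitriou, and B.~Peng, ``Memory bounds for continual learning,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2022.

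\bibitem{dupont} E.~Dupont, A.~Doucet, and Y.~W.~Teh, ``Augmented neural ODEs,'' in \emph{NeurIPS}, 2019.

\bibitem{zhang} H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz, ``Approximation capabilities of neural ODEs and invertible residual networks,'' in \emph{ICML}, 2020.

\bibitem{fan} Z.~Fan, ``The depth of neural plasticity: When must neural networks change what they have learned?,'' arXiv:2607.22748, 2026.

\bibitem{gp} V.~Guillemin and A.~Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{littlestone} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{murata} N.~Murata, ``An integral representation of functions using three-layered networks and their approximation bounds,'' \emph{Neural Networks}, vol.~9, 1996.

\bibitem{bayer} C.~Bayer and J.~Teichmann, ``The proof of Tchakaloff's theorem,'' \emph{Proceedings of the American Mathematical Society}, vol.~134, 2006.

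\end{thebibliography}

\end{document}
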